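\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathtt P}
\newcommand{\QQ}{\mathtt Q}
\newcommand{\obs}{\mathtt{obs}}
\newcommand{\td}{\mathtt{td}}
\newcommand{\tw}{\mathtt{tw}}
\newcommand{\cl}{\mathtt{cl}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\term}[1]{\textbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Possibilistic Bell Theorem for Causal Structures without Large Common Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal hypothesis can sometimes be refuted from the \textit{support} of a distribution, that is, from the bare list of events that can occur. Such refutations usually treat one causal structure at a time. This paper constructs quantum supports that refute, all at once, every classical causal structure without a large common cause. We give $n$-party experiments without inputs, using polynomially many EPR pairs on networks of constant degree, for which every classical explanation of the support has a common ancestor of more than $n/100$ parties. If every $r$ parties share a quantum source, another experiment raises the bound to $(1-5/\sqrt r)n$. For an arbitrary quantum network, we prove that the size of the classical common causes needed to explain its supports is its treewidth up to a factor $O(\log n)$, and lies between its treedepth and the square root of its treedepth. The classical structure may have latent variables of any number and cardinality, as well as edges between visible variables. The results concern noiseless experiments whose outcome sets grow with $n$. Each lower bound is proved from a possible worlds diagram initialized by only two events.
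\end{abstract}

\section{Introduction}

When many variables are correlated, it is natural to ask how many of them a single cause must have influenced. Sometimes the data settle the matter. If $m$ parties always announce the same random bit, then all $m$ have a common ancestor. This is true for classical causes~\cite{SA} and also for quantum ones~\cite{Centeno}. The inference uses no numerical probabilities: it is enough to know that two events occur and that the others do not.

Fraser~\cite{Fraser} made reasoning of this kind systematic. His possible worlds framework decides whether a given causal structure can generate a given support. Each possible event is assigned a world, meaning a valuation of the latent variables, and one checks whether the worlds obtained by recombining these valuations can avoid every impossible event. One of his motivations was to separate quantum behavior from behavior that has a classical explanation. A refutation of one structure, however, leaves a skeptic free to propose another. A cause shared by all parties explains any support, so some classical explanation always exists. This raises a quantitative question. \textit{How large must the classical common causes be, if they only have to reproduce which events of a quantum network are possible?}

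Most results on network nonlocality compare quantum and classical sources in the same network~\cite{Fritz,RB}. This includes possibilistic results, such as the embedding of Hardy's paradox in the square network by Restivo, Brunner and Rosset~\cite{RBR}. \v{S}upi\'c, Bancal and Brunner~\cite{SBB} weakened the independence of the sources. Boreiri et al.~\cite{Boreiri} allowed the classical network to differ from the quantum one, provided that the topology around two or three neighboring parties is trusted.

A second line of work bounds the light cones of classical simulations of graph states and shallow circuits. It either supplies the parties with freely chosen inputs~\cite{Barrett,BGK}, or compares probabilities under a bound on communication distance~\cite{LNR} or on fan-in~\cite{BWP,Grier}. We borrow from it the idea of routing entanglement around the parties that know too much. In our setting there are no inputs, no probabilities and no trusted topology, and a party may read any number of latent variables. In particular, the classical model generates the measurement settings itself, and it may try to prevent them from ever varying independently. We are not aware of an earlier lower bound in this setting that grows with the number of parties.

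This paper proves three results. First, there are explicit stabilizer experiments on networks of constant degree, with polynomially many EPR pairs, whose supports require a common ancestor of more than $n/100$ of the $n$ parties (Theorem~\ref{thm:stab}). This is optimal up to the constant, although every actual source reaches only two parties. Second, let $\kappa$ be the size of the common ancestors needed to explain all quantum supports of a given network, and let $\td$ and $\tw$ be the treedepth and treewidth of the graph joining parties that share a source. For \textit{every} network (Theorem~\ref{thm:general} and Corollary~\ref{cor:cost}),
\begin{align}
\kappa\le \td\le \frac{\kappa(\kappa+1)}2, \qquad \tw\le 9\kappa\log_2\frac{2en}{\kappa}.
\end{align}
Third, if every $r$ parties share a quantum source, then $\kappa\ge(1-5/\sqrt r)n$ (Theorem~\ref{thm:global}). Quantum sources of constant size can therefore force a classical analyst to infer a cause common to almost all parties.

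These results have two limitations. They rely on exact zeros, and we prove no tolerance to noise. Also, unlike in the circuit separations above, the number of qubits per party grows with $n$. The growth is polynomial in the first result and at least exponential in the other two.

Section~\ref{sec:review} reviews the required definitions. Section~\ref{sec:diagram} introduces the diagram on which all of the lower bounds rest. Section~\ref{sec:stab} treats the stabilizer experiment, Section~\ref{sec:hardy} treats general networks, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:matroid} and~\ref{app:upper} prove two auxiliary lemmas.

\section{A Review of Classical and Quantum Causal Modeling}
\label{sec:review}

Throughout, $\V$ is a set of $n\ge1$ visible variables, also called parties. Each has finitely many outcomes.

\subsection{Undirected Graphs}

\begin{definition}
The \term{treedepth} $\td(\Gamma)$ of a graph $\Gamma$ on $\V$ is the least height of a rooted forest on $\V$ in which every edge of $\Gamma$ joins a vertex to one of its forest ancestors. Height is the largest number of vertices on a path from a root to a leaf.
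\end{definition}

The treedepth of a graph is the largest treedepth of a component, and $\td(\Gamma)\le|Z|+\td(\Gamma-Z)$ for every $Z\subseteq\V$.

\begin{definition}
A \term{bramble} is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Its \term{order} is the least size of a set meeting all of its members.
\end{definition}

Seymour and Thomas~\cite{ST} proved that the largest order of a bramble is $\tw(\Gamma)+1$, where $\tw$ denotes \term{treewidth}. The reader may take this as the definition. It is also standard~\cite{NO} that
\begin{align}
\td(\Gamma)\le(\tw(\Gamma)+1)(1+\log_2 n). \label{eq:tdtw}
\end{align}

\subsection{Classical Causal Structures and Supports}

A causal structure is a directed acyclic graph whose vertices are $\V$ together with any number of latent variables. A distribution $\PP$ on $\V$ is \term{compatible} with the structure if it is the marginal of a classical Bayesian network on that graph. Its \term{support} $\sigma(\PP)$ is the set of joint outcomes, or events, of positive probability.

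\begin{definition}
The \term{reach} of a causal structure is the largest number of visible variables that have a common ancestor. The ancestor may be latent or visible, and every vertex counts as its own ancestor.
\end{definition}

We use the following normal form~\cite{Evans,RGW,Fraser}. Every compatible distribution has a \term{functional causal model}, in which the latent variables are finite, parentless and independent, and each visible variable is a function of its parents. To obtain it, one reroutes the edges entering a latent variable to its children, reduces cardinalities by Carath\'eodory's theorem, and gives each visible variable a private noise variable. None of these steps changes the reach.

\subsection{Quantum Networks}

A \term{network} $\G$ consists of the parties $\V$ and a finite set of sources, each connected to some of the parties. Its graph $\Gamma$ joins two parties when they share a source. A \term{quantum distribution} of $\G$ has the form
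\begin{align}
\QQ(x_\V)=\operatorname{Tr}\Big[\Big(\bigotimes_\ell\varrho_\ell\Big)\Big(\bigotimes_{v\in\V}E_v(x_v)\Big)\Big].
\end{align}
Here the state $\varrho_\ell$ has one subsystem for each party connected to the source $\ell$, and $E_v$ is a measurement on the subsystems that $v$ receives. The measurement may involve private coins, local ancillas and several adaptive steps. There are no inputs and no communication.

\begin{definition}
The \term{possibilistic cost} $\kappa(\G)$ is the least $k$ such that, for every quantum distribution $\QQ$ of $\G$, some distribution $\PP$ with $\sigma(\PP)=\sigma(\QQ)$ is compatible with a causal structure of reach at most $k$. The structure may depend on $\QQ$.
\end{definition}

\section{The Two-World Diagram}
\label{sec:diagram}

Fraser's algorithm~\cite{Fraser} initializes one world for each possible event. We initialize two, and we group the latent variables so that the diagram no longer depends on the details of the causal structure. Fix $1\le k\le n$. Call the $k$-element subsets of $\V$ \term{blocks}, and let $\A$ be the set of all $\binom nk$ blocks. For $U\subseteq\A$ and a block $a$, write $U-a$ and $U+a$ for the removal and insertion of $a$.

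\begin{lemma}
\label{lem:diagram}
Let $\PP$ be compatible with a causal structure of reach at most $k$, and let $t,t'\in\sigma(\PP)$. There are events $\obs(U)\in\sigma(\PP)$, one for each $U\subseteq\A$, such that $\obs(\A)=t$, $\obs(\emptyset)=t'$, and
\begin{align}
\obs_v(U)=\obs_v(U-a)\qquad\text{whenever } v\notin a. \label{eq:consistency}
\end{align}
\end{lemma}
\begin{proof}
Take a functional causal model, with latent valuations $\lambda$ and $\lambda'$ of positive probability that produce $t$ and $t'$. Assign each latent variable to one block containing all of its visible descendants. In the world $U$, the latent variables assigned to blocks of $U$ take their values from $\lambda$, and the others take their values from $\lambda'$. This valuation has positive probability by independence. Let $\obs(U)$ be the event that it produces. If $v\notin a$, then no latent variable assigned to $a$ is an ancestor of $v$, which gives Equation~\ref{eq:consistency}.
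\end{proof}

Independence is used only to ensure that the recombined valuations are possible. All of our lower bounds therefore also hold for finite latent variables that are correlated, provided that every combination of their values has positive probability.

\begin{definition}
A \term{marking} of the diagram declares each party \term{safe} or \term{unsafe} in each world, subject to two rules.
\begin{enumerate}
\item Every party is safe in $\A$, and no party is safe in $\emptyset$.
\item If $v$ is safe in $U$ and $v\notin a$, then $v$ is safe in $U-a$.
\end{enumerate}
A set of parties is safe when all of its members are.
\end{definition}

\begin{lemma}
\label{lem:pivot}
Suppose that a nonempty set $C\subseteq\V$ is safe in $U_0$. Then there is a nonempty $U\subseteq U_0$ such that $C$ is safe in $U$, and each $a\in U$ has a \term{pivot} $\pi(a)\in a\cap C$ that is unsafe in $U-a$.
\end{lemma}
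\begin{proof}
Remove blocks one at a time for as long as $C$ can be kept safe. By the first rule, the process stops at a nonempty $U$. Removing any further block $a$ makes some member of $C$ unsafe, and that member lies in $a$ by the second rule.
\end{proof}

We call such a world \term{$C$-minimal}. The proofs below follow a common plan. A quantum paradox shows that the blocks of a minimal world must overlap heavily. We then drop from $C$ a party that is covered by many blocks, and pass to a new minimal world. Some block survives all of the rounds, and it can do so only by being large. Since we do not know in advance which block survives, we choose the parties by multiplicative reweighting, as in~\cite{LW}.

\section{A Stabilizer Experiment}
\label{sec:stab}

Let $\Gamma$ be a $d$-regular graph on $\V$, with $d\ge1$, whose nontrivial adjacency eigenvalues have absolute value at most $d/100$. Complete graphs with $n>100$ qualify, and so do infinite families of Ramanujan graphs of a fixed large degree~\cite{LPS}. By the expander mixing lemma~\cite{AC}, the number $e(S)$ of ordered adjacent pairs within a set $S$ satisfies
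\begin{align}
e(S)\le d|S|\Big(\frac{|S|}n+\frac1{100}\Big). \label{eq:mixing}
\end{align}

Place a source of EPR pairs on each edge. Each party $v$ draws a single private fair bit $s_v$. There is one test for every ordered triple of paths, of lengths between $1$ and $2\lceil4\log_2n\rceil$, that start at a common party and end at three distinct parties $u_1,u_2,u_3$. Different tests use different qubits.

In a test, the starting party prepares $(\ket{000}+\ket{111})/\sqrt2$. The $i$th qubit is teleported edge by edge along the $i$th path. No corrections are applied, so no communication takes place. The party $u_i$ measures the qubit that arrives, using $X$ if $s_{u_i}=0$ and $Y$ if $s_{u_i}=1$, and obtains $(-1)^{m_i}$. Each party outputs its bit and all of its measurement results. Call the resulting distribution $\QQ^{\mathrm{stab}}$.

The $i$th qubit arrives with a Pauli operator $X^{\xi_i}Z^{\zeta_i}$ that is determined by the Bell measurement results along its path. The corrected result $\alpha_i=m_i+\zeta_i+s_{u_i}\xi_i$ is thus a function of the outputs on that path. The Greenberger--Horne--Zeilinger relations~\cite{GHZ,Mermin} say that every possible event satisfies
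\begin{align}
\alpha_1+\alpha_2+\alpha_3\equiv\frac{s_{u_1}+s_{u_2}+s_{u_3}}2\pmod 2
\quad\text{if } s_{u_1}+s_{u_2}+s_{u_3}\text{ is even}. \label{eq:ghz}
\end{align}
The experiment uses $n^{O(\log d)}$ EPR pairs, which is polynomial in $n$ for fixed $d$.

\begin{theorem}
\label{thm:stab}
Suppose that $\sigma(\PP)\subseteq\sigma(\QQ^{\mathrm{stab}})$, and that $\sigma(\PP)$ contains an event in which all bits $s_v$ are $0$ and an event in which all are $1$. Then every causal structure compatible with $\PP$ has reach greater than $n/100$. In particular, this holds when $\sigma(\PP)=\sigma(\QQ^{\mathrm{stab}})$.
\end{theorem}
\begin{proof}
Suppose that the reach is at most $k=\lfloor n/100\rfloor$. Then $k\ge1$ and $n\ge100$. Apply Lemma~\ref{lem:diagram}, with $t$ the event whose bits are $0$ and $t'$ the event whose bits are $1$. Declare $v$ safe in a world when $s_v=0$ there. This is a marking by Equation~\ref{eq:consistency}.

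\textit{Enlarging the blocks.} Starting from a block $a$, repeatedly add any party that has at least $d/8$ neighbors in the current set. Call the final set $\hat a$. If $k$ parties were ever added, the current set would have $|S|=2k$ and $e(S)\ge kd/4$, whereas Equation~\ref{eq:mixing} gives $e(S)\le0.06kd$. Hence $|\hat a|<2k$.

For blocks $b,c$, let $W=\V\setminus(\hat b\cup\hat c)$. Every party of $W$ has more than $3d/4$ neighbors in $W$. If $S\subseteq W$ and $|S|\le n/2$, then $e(S)\le0.51d|S|$, so $S$ has at least $0.24|S|$ neighbors in $W\setminus S$. Since $1.24^4>2$, every ball of radius $\lceil4\log_2n\rceil$ in the graph induced on $W$ has more than $n/2$ vertices. Any two parties of $W$ are therefore joined within $W$ by a path of length at most $2\lceil4\log_2n\rceil$.

\textit{The paradox.} Let $U$ be $C$-minimal. We claim that
\begin{align}
\text{for all } a_1,a_2,a_3\in U \text{ there are } i\ne j \text{ with } \pi(a_i)\in\hat a_j. \label{eq:triple}
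\end{align}
Suppose that a triple violates this. Since $\pi(a_i)\in a_i$, the three blocks are distinct, and so are the three parties $u_i=\pi(a_i)$. As $6k<n$, some party $o$ lies outside $\hat a_1\cup\hat a_2\cup\hat a_3$. By the previous paragraph, there is a test whose $i$th path runs from $o$ to $u_i$ and avoids both blocks $a_j$ with $j\ne i$.

Consider the eight worlds obtained from $U$ by removing some of $a_1,a_2,a_3$. By Equation~\ref{eq:consistency}, the outputs on the $i$th path depend only on whether $a_i$ is removed. Thus $\alpha_i$ depends only on this, and $s_{u_i}=1$ exactly when $a_i$ is removed. Add Equation~\ref{eq:ghz} over the four worlds in which an even number of the blocks is removed. Each term on the left occurs twice, so the left side is even. The right side is $0+1+1+1$. This contradiction proves Equation~\ref{eq:triple}.

\textit{Reweighting.} We maintain a set $B\subsetneq\V$, initially empty, and a $(\V\setminus B)$-minimal world $U$. Give each $a\in U$ the weight $2^{|\hat a\setminus B|}$. The initial total weight is at most $4^k\binom nk$.

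Draw $a_1,a_2,a_3$ independently in proportion to weight. The six events $\pi(a_i)\in\hat a_j$ are equally likely, and one of them always occurs. Hence there is an $a\in U$ such that the blocks $b$ with $\pi(a)\in\hat b$ carry at least $1/6$ of the weight. Add $\pi(a)$ to $B$, which halves the weight of those blocks. Then use Lemma~\ref{lem:pivot} to pass to a subset of $U$ that is minimal for the new $\V\setminus B$. The total weight is multiplied by at most $11/12$.

After $n-1$ rounds, $U$ is still nonempty, so the total weight is at least $1$. With the entropy bound $\binom nk\le2^{0.081n}$, this gives
\begin{align}
2^{0.125(n-1)}\le(12/11)^{n-1}\le4^k\binom nk\le2^{0.101n},
\end{align}
which is false for $n\ge100$.
\end{proof}

On a complete graph the proof needs only paths of length one, so $O(n^4)$ EPR pairs suffice there.

\section{A Hardy Experiment for Every Network}
\label{sec:hardy}

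The argument of Section~\ref{sec:stab} needs room for three paths. To handle arbitrary networks, we replace it with Hardy's paradox~\cite{Hardy}, which needs only one. That paradox applies only when the parties have obtained particular outcomes, so a classical model could try to escape it by changing an outcome instead of a setting. We prevent this by running many rounds, in which any unwanted outcome changes the party's setting in all later rounds.

\subsection{The Experiment}

For $m\ge2$, let $\ket{\psi_m}$ be the normalization of
\begin{align}
\ket{+}^{\otimes m}-2^{m/2}\ket1^{\otimes m},
\end{align}
where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. For distinct qubits $i$ and $i'$, direct substitution gives
\begin{align}
\bra0_i\bra-_{i'}\ket{\psi_m}=0,\qquad \bra+^{\otimes m}\ket{\psi_m}=0,\qquad \bra0^{\otimes m}\ket{\psi_m}\ne0. \label{eq:hardy}
\end{align}
The case $m=2$ is Hardy's paradox. Related multipartite versions appear in~\cite{Cereceda}.

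Let $\G$ be any network, with graph $\Gamma$, and let $R=2^n$. Each round $j=1,\ldots,R$ has the following tests, all on separate qubits.
\begin{itemize}
\item There is a \term{path test} for every path of $\Gamma$ with at least one edge. The first edge carries $\ket{\psi_2}$, and the other edges carry EPR pairs. Each interior party performs a Bell measurement on its two qubits. If all of these give the trivial result, meaning that no Pauli correction is required, then the endpoints share $\ket{\psi_2}$. The endpoints are the \term{members} of the test.
\item There is a \term{source test} for every set $K$ of at least two parties with a common source. Its members are the parties of $K$, who share $\ket{\psi_{|K|}}$. It has no interior parties.
\end{itemize}

Each party first tosses a private coin and performs its Bell measurements for all of the rounds. It is \term{active at level $0$} if the coin shows heads and all of these results are trivial. It then goes through the rounds in order. If it is active at level $j-1$, it measures its qubit in each round-$j$ test of which it is a member in the basis $\{\ket0,\ket1\}$, and it is \term{active at level $j$} exactly when all of these results are $0$. If it is inactive at level $j-1$, it measures those qubits in the basis $\{\ket+,\ket-\}$ and remains inactive. Each party outputs its coin and all of its results. Call the distribution $\QQ^{\G}$.

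The probability of an event is $2^{-n}$ times the product of the Born probabilities of the tests, with the bases read off from the event. By Equation~\ref{eq:hardy}, there is a possible event $t$ in which every party is active at level $R$. Let $t'$ be any possible event in which every coin shows tails.

Equation~\ref{eq:hardy} also gives two rules. They hold in every possible event, for every round-$j$ test whose interior parties are active at level $0$.
\begin{enumerate}
\item[(H1)] If some member is active at level $j$, then every member that is inactive at level $j-1$ obtains $+$.
\item[(H2)] If all members are inactive at level $j-1$, then they do not all obtain $+$.
\end{enumerate}

For the rest of Section~\ref{sec:hardy}, we assume that
\begin{align}
\begin{split}
&\PP\text{ is compatible with a causal structure of reach }k,\\
&\text{and }\{t,t'\}\subseteq\sigma(\PP)\subseteq\sigma(\QQ^\G).
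\end{split}
\label{eq:assumption}
\end{align}
Take the diagram of Lemma~\ref{lem:diagram}. Declare $v$ \textit{safe in $U$} if it is active at level $|U|$ in $\obs(U)$. This makes sense because $|\A|\le R$. It is a marking, by the choice of $t$ and $t'$, by Equation~\ref{eq:consistency}, and because activity at one level implies activity at all lower levels.

\subsection{A Separation Lemma}

\begin{lemma}
\label{lem:separation}
Let $U$ be $C$-minimal and let $a,b\in U$. Every path of $\Gamma$ from $\pi(a)$ to $\pi(b)$ that stays within $C$ meets $a\cap b$.
\end{lemma}
\begin{proof}
This is clear if $a=b$. Otherwise put $j=|U|\ge2$, and suppose that such a path avoids $a\cap b$. Call a party of $C$ \textit{$a$-critical} if it is unsafe in $U-a$, that is, inactive at level $j-1$ in that world. Such a party lies in $a$. Define $b$-critical parties in the same way.

The path begins at an $a$-critical party and ends at a $b$-critical one, and none of its parties is both. It therefore has a subpath from an $a$-critical party $u\in a\setminus b$ to a $b$-critical party $v\in b\setminus a$ whose interior parties are neither. Consider the round-$j$ test on this subpath.

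Each interior party is active at level $0$ in both $U-a$ and $U-b$. It lies outside $a$ or outside $b$, so its output in $U-a-b$ agrees with its output in one of those worlds. The rules (H1) and (H2) thus apply in all three worlds.

In $U-a$, the party $v$ has the same output as in $U$, so it is active at level $j$. By (H1), $u$ obtains $+$ there. By symmetry, $v$ obtains $+$ in $U-b$. In $U-a-b$, the party $u$ repeats its output from $U-a$, and $v$ repeats its output from $U-b$. Both are then inactive at level $j-1$ and both obtain $+$, which contradicts (H2).
\end{proof}

\subsection{Treedepth and Treewidth}

In a general graph, the enlargement $a\mapsto\hat a$ of Section~\ref{sec:stab} is replaced by closure in a matroid. For a matroid with rank function $\rho$, the closure of $S$ is $\cl(S)=\{v\mid\rho(S\cup\{v\})=\rho(S)\}$. The next lemma is a form of the tangle matroid of Robertson and Seymour~\cite{RS}, and Appendix~\ref{app:matroid} gives a proof.

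\begin{lemma}
\label{lem:matroid}
Let $\theta=\lfloor\tw(\Gamma)/3\rfloor+1$. There is a matroid on $\V$ such that, whenever $\rho(S)<\theta$, the set $\V\setminus\cl(S)$ is nonempty and connected in $\Gamma$.
\end{lemma}

\begin{theorem}
\label{thm:general}
For every network $\G$, Equation~\ref{eq:assumption} implies
\begin{align}
\td(\Gamma)\le\frac{k(k+1)}2\qquad\text{and}\qquad \tw(\Gamma)\le9k\log_2\frac{2en}k.
\end{align}
\end{theorem}
\begin{proof}
\textit{Treedepth.} We prove the following statement by induction on $h\ge0$. If a nonempty connected set $C$ is safe in $U$, and $|a\cap C|\le h$ for all $a\in U$, then the graph induced on $C$ has treedepth at most $h(h+1)/2$. The argument resembles the bound on decision tree depth by certificate size~\cite{BI}.

By Lemma~\ref{lem:pivot}, we may take $U$ to be $C$-minimal. Choose $a\in U$. Since $\pi(a)\in a\cap C$, the case $h=0$ cannot occur. Since $C$ is connected, Lemma~\ref{lem:separation} shows that every $b\in U$ meets $a\cap C$. Each component $C'$ of $C\setminus a$ is therefore safe in $U$ and has $|b\cap C'|\le h-1$ for all $b\in U$. Deleting the at most $h$ parties of $a\cap C$ and applying the induction hypothesis gives the bound $h+h(h-1)/2$, as required.

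The first inequality follows by taking $U=\A$, $h=k$, and $C$ any component of $\Gamma$.

\textit{Treewidth.} Take the matroid of Lemma~\ref{lem:matroid}. We claim that
\begin{align}
(4/3)^{\theta-k}\le2^k\binom nk. \label{eq:theta}
\end{align}
This is trivial unless $\theta>k$. We maintain an independent set $B$ with $|B|\le\theta-k$, initially empty, and a $C$-minimal world $U$ for the nonempty set $C=\V\setminus\cl(B)$. Give each $a\in U$ the weight $2^{\rho(a\cup B)-\rho(B)}$. The initial total weight is at most $2^k\binom nk$.

Suppose that $|B|<\theta-k$, and let $a,b\in U$. The set $(a\cap b)\cup B$ has rank less than $\theta$. The complement of its closure is thus connected. It also lies within $C$ and avoids $a\cap b$. By Lemma~\ref{lem:separation}, it cannot contain both pivots. It follows that
\begin{align}
\pi(a)\in\cl(b\cup B)\qquad\text{or}\qquad\pi(b)\in\cl(a\cup B).
\end{align}
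Draw $a$ and $b$ independently in proportion to weight. The two alternatives are equally likely. Hence there is an $a\in U$ such that the blocks $b$ with $\pi(a)\in\cl(b\cup B)$ carry at least half of the weight.

Add $\pi(a)$ to $B$. As $\pi(a)\notin\cl(B)$, the rank of $B$ rises by one. For the blocks just described, $\rho(b\cup B)$ does not change, so their weight is halved. No weight increases. The set $C$ has shrunk, so Lemma~\ref{lem:pivot} provides a new minimal world contained in $U$. In all, the total weight is multiplied by at most $3/4$. After $\theta-k$ rounds it is still at least $1$, which proves Equation~\ref{eq:theta}.

Finally, $\binom nk\le(en/k)^k$ and $k\le n$ give
\begin{align}
\theta\le k+2.41\,k\log_2\frac{2en}k\le3k\log_2\frac{2en}k,
\end{align}
and $\tw(\Gamma)<3\theta$.
\end{proof}

This proof uses only path tests, so two-qubit entangled states suffice for it. In the other direction there is an elementary simulation, given in Appendix~\ref{app:upper}.

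\begin{lemma}
\label{lem:upper}
Every quantum distribution of $\G$ is compatible with a causal structure of reach at most $\td(\Gamma)$.
\end{lemma}

\begin{corollary}
\label{cor:cost}
For every network $\G$ on $n$ parties, with graph $\Gamma$,
\begin{align}
\max\Big\{\sqrt{\td(\Gamma)},\ \frac{\tw(\Gamma)}{9\log_2(6n)}\Big\}\le\kappa(\G)\le\td(\Gamma)\le(\tw(\Gamma)+1)(1+\log_2n).
\end{align}
A family of networks has bounded possibilistic cost if and only if it has bounded treedepth. A family with treewidth $\Omega(n)$ has possibilistic cost $\Theta(n)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:general}, Lemma~\ref{lem:upper} and Equation~\ref{eq:tdtw}. For the last claim, note that $x\log_2(2e/x)\to0$ as $x\to0$.
\end{proof}

For example, cubic expanders have cost $\Theta(n)$. The $m\times m$ grid has treewidth $m$ and treedepth $O(m)$, so its cost lies between $\Omega(m/\log m)$ and $O(m)$.

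\subsection{Almost Global Common Causes}

Source tests bring the constant in the linear bound close to one. We use a theorem of Chv\'atal and Szemer\'edi~\cite{CS}: a directed graph on $N$ vertices with minimum outdegree $\delta\ge1$ has a directed cycle of length at most $2N/(\delta+1)$.

\begin{theorem}
\label{thm:global}
Let $2\le r\le n$, and suppose that every $r$ parties of $\G$ share a source. Then Equation~\ref{eq:assumption} implies $k\ge(1-5/\sqrt r)n$. In particular, $\kappa(\G)\ge(1-5/\sqrt r)n$.
\end{theorem}
\begin{proof}
We traverse the diagram in the opposite direction. Let $C$ be nonempty, and start from a world in which every party of $C$ is unsafe. Insert blocks one at a time for as long as this can be maintained. The process stops at a world $U\ne\A$, which we call \textit{$C$-maximal}. Each $a\notin U$ has a pivot $\pi(a)\in C$ that is safe in $U+a$, and $\pi(a)\in a$ by the second rule for markings.

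\textit{The paradox.} For $a,b\notin U$, draw an arrow $a\to b$ if $\pi(a)\notin b$. We claim that there is no closed directed walk of length between $1$ and $r$. Suppose that there is one, and let $K$ be the set of pivots of its blocks. Consecutive pivots differ, so $2\le|K|\le r$. Consider the source test on $K$ in round $j=|U|+1$.

In the world $U$, every member of $K$ is inactive at level $j-1$. Let $a\to b$ be a step of the walk. In $U+b$, the member $\pi(b)$ is active at level $j$, while $\pi(a)$ has the same output as in $U$. By (H1), $\pi(a)$ obtains $+$ in $U+b$, and hence in $U$. This applies to every member of $K$, which contradicts (H2).

Now give the blocks outside $U$ any positive integer weights, with total $N$. Replace each block by as many copies as its weight, keeping the arrows. If every outdegree were at least $2N/r$, the theorem of Chv\'atal and Szemer\'edi would give a closed walk of length less than $r$. Hence there is a block $a\notin U$ such that the blocks outside $U$ that omit $\pi(a)$ carry less than a fraction $2/r$ of the weight.

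\textit{Reweighting.} Let $m=n-k$ and $\varepsilon=m/n$. We may assume that $m\ge1$. Put $q=\lceil e^2/\varepsilon\rceil\le9/\varepsilon$. We maintain a set $B\subsetneq\V$, initially empty, and a $(\V\setminus B)$-maximal world $U$, initially obtained from the world $\emptyset$. Give each $a\notin U$ the weight $q^{|B\setminus a|}$. The initial total weight is at most $\binom nm$.

In each round, add to $B$ the pivot found above, and enlarge $U$ to a new maximal world. The total weight is multiplied by at most $1+2q/r$. After $n-1$ rounds, one party remains outside $B$ and some block $a$ remains outside $U$. This block contains the remaining party, which is its pivot, so its weight is $q^m$. Therefore
\begin{align}
\Big(\frac{e^2}\varepsilon\Big)^m\le q^m\le\binom nm\Big(1+\frac{2q}r\Big)^{n}\le\Big(\frac e\varepsilon\Big)^m e^{2qn/r}.
\end{align}
It follows that $\varepsilon\le2q/r\le18/(\varepsilon r)$, and so $\varepsilon\le5/\sqrt r$.
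\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper asked how large a classical common cause must be in order to reproduce the possible events of a quantum network. Section~\ref{sec:diagram} placed all causal structures of a given reach in one possible worlds diagram, initialized by two events. Section~\ref{sec:stab} used that diagram to show that pairwise entanglement on a sparse network can require a cause shared by a constant fraction of the parties. Section~\ref{sec:hardy} determined the required size for every network up to logarithmic factors, and showed that the fraction approaches one when all sets of $r$ parties share a source and $r$ is large.

Two questions remain open here. We do not know whether $\kappa(\G)$ always equals the treedepth, or is within a constant factor of it. We also do not know how fast the required reach can grow when each party holds only a constant number of qubits.

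\appendix

\section{Proof of Lemma~\ref{lem:matroid}}
\label{app:matroid}

\begin{proof}
A \textit{separation} is a pair $(X,Y)$ with $X\cup Y=\V$ and no edge between $X\setminus Y$ and $Y\setminus X$. Its order is $|X\cap Y|$. Fix a bramble of order $\tw(\Gamma)+1$.

If $(X,Y)$ has order less than $\theta$, then some members of the bramble avoid $X\cap Y$. They are connected, and any two intersect or are adjacent, so they all lie in $Y\setminus X$ or all lie in $X\setminus Y$. Call $X$ the \textit{small side} in the first case, and $Y$ in the second. Three such separators together contain at most $3(\theta-1)\le\tw(\Gamma)$ vertices, so some member of the bramble avoids all of them. Consequently,
\begin{align}
\text{no three small sides cover }\V. \label{eq:tangle}
\end{align}

Let $\rho(S)$ be the least order of such a separation whose small side contains $S$, or $\theta$ if there is none. Then $\rho$ is monotone, $\rho(\emptyset)=0$ and $\rho(\V)=\theta$. If $(X,Y)$ has small side $X$ and order less than $\theta-1$, then $(X\cup\{v\},Y)$ has small side $X\cup\{v\}$ by Equation~\ref{eq:tangle}. Hence $\rho(S\cup\{v\})\le\rho(S)+1$.

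We next check that $\rho(S_1\cap S_2)+\rho(S_1\cup S_2)\le\rho(S_1)+\rho(S_2)$. This follows from monotonicity if either term on the right equals $\theta$. Otherwise, let $(X_i,Y_i)$ attain $\rho(S_i)$, with small side $X_i$. The separations
\begin{align}
(X_1\cap X_2,\ Y_1\cup Y_2)\qquad\text{and}\qquad(X_1\cup X_2,\ Y_1\cap Y_2)
\end{align}
have orders summing to $\rho(S_1)+\rho(S_2)$. In each of them, the second side covers $\V$ together with $X_1$ and $X_2$. So each has a small first side or has order at least $\theta$. Their orders are therefore at least $\rho(S_1\cap S_2)$ and $\rho(S_1\cup S_2)$ respectively. Thus $\rho$ is the rank function of a matroid.

Finally, let $\rho(S)<\theta$ and $F=\cl(S)$. Then $\rho(F)<\theta$, so $F\ne\V$. Let $(X,Y)$ attain $\rho(F)$, with small side $X\supseteq F$. Then $\rho(X)=\rho(F)$, so $X=F$. Suppose that $\V\setminus F$ splits into nonempty sets $K_1,K_2$ with no edge between them. Each $(X\cup K_i,Y\setminus K_i)$ is a separation of order $\rho(F)$. Its first side is not small, since $K_i\not\subseteq F$. So $X$, $Y\setminus K_1$ and $Y\setminus K_2$ are all small sides. They cover $\V$, which contradicts Equation~\ref{eq:tangle}.
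\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

\begin{proof}
Let $\QQ$ be a quantum distribution of $\G$, and take a forest attaining $\td(\Gamma)$. Write $D_v$ for the set of proper descendants of $v$ in the forest. No source is connected to two different trees of the forest, or to the subtrees of two different children of a vertex. By the Born rule, the outputs of sets of parties with disjoint sources are jointly independent. Induction from the leaves gives
\begin{align}
\QQ(x_\V)=\prod_{v\in\V}\QQ(x_v\mid x_{D_v}),
\end{align}
where conditionals on impossible events are chosen arbitrarily.

We can therefore write $x_v=g_v(x_{D_v},\lambda_v)$ for functions $g_v$ and independent finite variables $\lambda_v$. Make $\lambda_v$ a latent parent of $v$ and of all forest ancestors of $v$. Each party then receives the latent variables of its whole subtree, and can compute its output from them recursively. This structure has no edges between visible variables, and each latent variable has at most $\td(\Gamma)$ children.
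\end{proof}

\end{document}
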